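# Burst-Tolerant Corruption Bounds for Tsallis-INF

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known regret bound for Tsallis-INF under adversarial corruption is $O(\Lambda_T+\sqrt{CH})$. Here $\Lambda_T$ is the logarithmic corruption-free rate, $H$ is the sum of inverse gaps, and $C$ is the total corruption. For the same algorithm, we replace $C$ by a smaller quantity, the *excess shortfall*. Corruption is netted over time intervals, and on every interval ending at time $t$, arm $i$ is forgiven an amount of order $\Delta_it/\log(Kt)$. The new bound implies the old one. It stays logarithmic for some adversaries whose total corruption is linear in $T$, where the old bound is of order $\sqrt T$. The forgiven amount has the optimal order in $t$: with a larger constant, importance-weighted Tsallis-INF can suffer polynomial regret. The proof follows an auxiliary learner whose mass on suboptimal arms is capped. The same device removes the horizon logarithm from the corruption term for feedback graphs, contextual bandits and finite linear bandits, for an adaptive Tsallis-entropy algorithm.

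## 1 Introduction

Tsallis-INF (Zimmert & Seldin, 2021) has optimal-order regret for both stochastic and adversarial losses. Between these extremes lie stochastic losses altered by an adversary with total budget $C$ (Lykouris et al., 2018). For $K$ arms with a best arm $i^\star$ and gaps $\Delta_i\in(0,1]$, write $\Delta=\min_{i\ne i^\star}\Delta_i$, $\log_+x=\max\{1,\log x\}$, and

$$H=\sum_{i\ne i^\star}\frac1{\Delta_i},\qquad \Lambda_T=\min\Big\{\sum_{i\ne i^\star}\frac{\log_+(\Delta_i^2T)}{\Delta_i},\ H\log_+\frac{(K-1)T}{H^2}\Big\}.$$

Self-bounding analyses give a corruption term $\sqrt{CH\log(\cdot)}$ (Zimmert & Seldin, 2021; Masoudian & Seldin, 2021). Anonymous (2026, Theorem 1) recently removed this logarithm, proving

$$\mathrm{Reg}_T=O\big(\min\{\sqrt{KT},\ \Lambda_T+\sqrt{CH}\}\big).\tag{1}$$

For equal gaps, $\sqrt{CH}$ cannot be improved as a function of $C$ (Ito, 2021; Anonymous, 2026). The hard instances, however, spend their budget in one sustained attack that begins at the first round. Bound (1) charges every adversary as if it did the same. We ask which corruption must actually be paid for.

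Our answer is that every burst of corruption has a *deductible*

$$D_{t,i}=\frac{2^{-16}\,\Delta_i\,t}{\log(2Kt)},\tag{2}$$

where $t$ is the last round of the burst and $i$ is the affected arm. Only the excess over the deductibles, denoted $W_T$, enters the regret.

**Contributions.** Theorem 1 proves

$$\mathrm{Reg}_T=O\big(\min\{\sqrt{KT},\ \Lambda_T+\mathbb E\sqrt{HW_T}\}\big)$$

for both standard versions of Tsallis-INF, in every nonanticipating environment. Since $\mathbb EW_T\le2C$, this contains (1). Proposition 3 shows that the theorem becomes false if $2^{-16}$ in (2) is replaced by a large enough constant.

Anonymous (2026) also asks whether logarithm-free bounds extend to other regularizers and feedback models. Theorem 4 gives such an extension for graph, contextual and linear feedback.

**Table 1.** Corruption terms for pseudo-regret on the observed losses. In the last three rows, $\sqrt{\Gamma T}$ is the adversarial rate (Section 4). The two rows with a logarithm also hold under a self-bounding constraint alone, which we do not claim for our bounds.

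| Feedback | Result | Corruption term |
|---|---|---|
| Bandit | Masoudian & Seldin (2021) | $\sqrt{CH\log_+((K-1)T/(CH))}$ |
| Bandit | Anonymous (2026) | $\sqrt{CH}$ |
| Bandit | **Theorem 1** | $\mathbb E\sqrt{HW_T}$ |
| Graph, contextual, linear | Ito et al. (2024) | $\sqrt{(C\Gamma/\Delta)\log_+(\Delta T/C)}$ |
| Linear | Zhao & Tan (2026) | $\sqrt{C\Gamma}\,\Delta^{-129/256}$ |
| Graph, contextual, linear | **Theorem 4** | at most $\sqrt{C\Gamma/\Delta}$ |

**When it matters.** Fix the arms and gaps. If the adversary may spend $t^{\gamma}$ by each time $t$, with $0<\gamma<1$, then (1) gives $O(T^{\gamma/2})$ and Theorem 1 gives $O(\log T)$. The regret stays logarithmic even if the allowance is a small multiple of $t/\log t$.

Deductibles also renew. Take two arms with losses $(0,1)$, swapped on every fourth round. Then $C=\Omega(T)$ for every choice of reference gaps, yet Theorem 1 gives $O(\log T)$. Corollary 2 covers both situations, including adaptive adversaries.

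**Why a new proof is needed.** The potential of Anonymous (2026) pays for each shortfall when it occurs and gives no credit for later recovery. We instead store shortfalls in per-arm backlogs and evaluate a potential at the scores corrected by these backlogs. The difficulty is that the estimation noise still depends on the uncorrected scores. Section 5 explains how a mass cap and an exponential barrier reconcile the two. Appendix E discusses further related work.

## 2 Setting and Algorithm

### 2.1 Conditional gaps and regret

There are $K\ge2$ arms, and $\mathcal P_K$ is the probability simplex. Let $\mathbb E_{t-1}$ denote expectation given the history $\mathcal F_{t-1}$. In round $t$, the environment draws $\ell_t\in[0,1]^K$ and the learner draws an arm $I_t$, independently given $\mathcal F_{t-1}$. The learner observes $\ell_t(I_t)$. Its pseudo-regret is

$$\mathrm{Reg}_T=\max_j\mathbb E\sum_{t=1}^T[\ell_t(I_t)-\ell_t(j)].$$

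Choose any reference arm $i^\star$ and reference gaps $\Delta_i\in(0,1]$ for $i\ne i^\star$. They enter only the analysis. Following Anonymous (2026), put

$$\delta_{t,i}=\mathbb E_{t-1}[\ell_t(i)-\ell_t(i^\star)],\qquad c_t=\max_{i\ne i^\star}(\Delta_i-\delta_{t,i})^+\le2.$$

Bound (1) assumes $\mathbb E\sum_tc_t\le2C$. If $\ell_t$ is a corruption of i.i.d. losses $\ell_t^0$ that are independent of the past and have gaps $\Delta_i$, then

$$c_t\le2\,\mathbb E_{t-1}\|\ell_t-\ell_t^0\|_\infty.\tag{3}$$

### 2.2 Excess shortfall

Define

$$W_t=\max\sum_l\Big(\sum_{j=s_l}^{t_l}(\Delta_{i_l}-\delta_{j,i_l})-D_{t_l,i_l}\Big).\tag{4}$$

The maximum runs over all families of disjoint intervals $[s_l,t_l]\subseteq[1,t]$ and all arms $i_l\ne i^\star$. The empty family has value zero.

With zero deductibles, (4) equals $\sum_{j\le t}c_j$. Hence $0\le W_T\le\sum_tc_t$ on every path.

### 2.3 Tsallis-INF

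Let $\widehat L_t=\sum_{s\le t}\widehat\ell_s$ and $a_t=\sqrt t/\kappa$. The algorithm draws $I_t\sim p_t$, where

$$p_t=\arg\min_{p\in\mathcal P_K}\Big\{\langle p,\widehat L_{t-1}\rangle-2a_t\sum_i\sqrt{p_i}\Big\},\qquad \widehat\ell_{t,i}=b_{t,i}+\frac{\mathbf 1\{I_t=i\}}{p_{t,i}}(\ell_t(i)-b_{t,i}).$$

The importance-weighted (IW) version has $\kappa=1$ and $b_{t,i}=0$. The reduced-variance (RV) version has $\kappa=2$ and $b_{t,i}=\frac12\mathbf 1\{p_{t,i}\ge16/t\}$. These are the two algorithms covered by (1).

Throughout, $M$ is a universal constant that may change from line to line.

## 3 Main result and lower bound

**Theorem 1 (Only the excess shortfall is charged).** *For IW and RV Tsallis-INF, every environment of Section 2.1, and every choice of reference arm and gaps,*

$$S_T:=\mathbb E\sum_{t=1}^T\sum_{i\ne i^\star}\sqrt{p_{t,i}/t}\le M\big(\Lambda_T+\mathbb E\sqrt{HW_T}\big),$$

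$$\mathrm{Reg}_T\le M\min\big\{\sqrt{KT},\ \Lambda_T+\mathbb E\sqrt{HW_T}\big\}.$$

Appendix A contains the proof. By Jensen's inequality, the theorem recovers both the trajectory bound and the regret bound of Anonymous (2026, Theorem 1).

**Corollary 2 (Growing budgets and recurring bursts).**

*(a) For corrupted i.i.d. losses, $\mathrm{Reg}_T\le M(\Lambda_T+\sqrt{HC_0})$, where*

$$C_0=\mathbb E\max_{1\le t\le T}\Big(\sum_{s\le t}\|\ell_s-\ell_s^0\|_\infty-\frac{2^{-18}\Delta t}{\log(2Kt)}\Big)^+.$$

*(b) Suppose that $C_1\ge1$ and, almost surely, $\sum_{j=s}^tc_j\le C_1+\Delta(t-s+1)/2$ for all $s\le t$. Then*

$$\mathrm{Reg}_T\le M\big(\Lambda_T+\sqrt{HC_1\log(2KC_1/\Delta)}\big).$$

*Proof.* (a) Let $d_s=\|\ell_s-\ell_s^0\|_\infty$ and $Z=\max_{0\le t\le T}\sum_{s\le t}(\frac12\mathbb E_{s-1}d_s-d_s)$. Since $e^{-d}\le1-d/2$ on $[0,1]$, the exponentials of these partial sums form a supermartingale. Ville's inequality gives $\Pr(Z\ge z)\le e^{-z}$, so $\mathbb EZ\le1$.

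By (3), $\sum_{s\le t}c_s\le4\sum_{s\le t}d_s+4Z$. Keeping only the deductible of the last interval in (4) gives $\mathbb EW_T\le4C_0+4$. Apply Theorem 1.

(b) Use the reference gaps $\Delta_i/2$, which at most doubles $H$ and $\Lambda_T$. Every interval now has net shortfall at most $C_1$. All deductibles exceed $C_1$ after a time $t_0=O((C_1/\Delta)\log(2KC_1/\Delta))$, so intervals ending later contribute nothing positive. The earlier intervals contribute at most $C_1+\Delta t_0/2$ in total. □

### 3.1 Lower bound on the deductible

**Proposition 3 (The order $t/\log t$ is optimal).** *Let $T$ be a multiple of $8$, and let $J$ be an integer with $216T^{3/4}\le J\le T/8$. There is a two-armed environment with reference gap $1/2$ in which, almost surely, $c_t=0$ for $t\le T/8$ and $\sum_tc_t\le3J$, and in which IW Tsallis-INF has*

$$\mathrm{Reg}_T\ge\frac{J}{8\sqrt T}\,e^{-6T/J}.$$

Take $J=\lceil AT/\log T\rceil$ with a fixed $A>12$ and large $T$. The regret is then $\Omega(T^{1/2-6/A}/\log T)$. If the constant in (2) were $50A$, this environment would have $W_T=0$. So Theorem 1 fails once that constant is large. Appendix B gives the construction.

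## 4 Logarithm-free bounds for other feedback models

We now allow other kinds of feedback. Fix $d\ge1$ and $r\ge1$, and set

$$k=r+1,\quad\alpha=\frac rk,\quad\lambda=rd^{1-1/r},\quad\Gamma=\lambda(K-1)^{1/r},\quad h(p)=\sum_ip_i^\alpha-\max_ip_i^\alpha.$$

Starting from $\beta_0=100\lambda$, define $p_t$ and $\beta_t$ jointly by

$$p_t=\arg\min_{p\in\mathcal P_K}\Big\{\langle p,\widehat L_{t-1}\rangle-\frac{\beta_t}\alpha\sum_ip_i^\alpha\Big\},\qquad\beta_t^2=\beta_{t-1}^2+\lambda h(p_t)^{1/r-1}.\tag{5}$$

Take the smallest root $\beta_t>\beta_{t-1}$. A root exists by continuity, because $p_t$ tends to the uniform distribution as $\beta_t\to\infty$. This rule is an implicit form of the stability–penalty matching of Ito et al. (2024).

Put $\sigma_t=\lambda h(p_t)^{1/r}/\beta_t$. The learner samples from $P_t=(1-\gamma_t)p_t+\gamma_t\pi$, where $\pi$ is an exploration distribution and $0\le\gamma_t\le\min\{1,22\sigma_t\}$.

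If some arm $j$ has $p_{t,j}>1/2$, let $x_{t,i}=\widehat\ell_{t,i}-\widehat\ell_{t,j}$. Otherwise let $x_t=\widehat\ell_t$. We require three properties of the estimates.

- **(F1)** $\mathbb E_{t-1}\widehat\ell_t=\mathbb E_{t-1}\ell_t$.
- **(F2)** The numbers $\tau_{t,i}=p_{t,i}\mathbb E_{t-1}\widehat\ell_{t,i}^{\,2}$ satisfy $\tau_{t,i}\le2$ and $\sum_i\tau_{t,i}\le2d$.
- **(F3)** $p_{t,i}^{1/k}x_{t,i}\ge-\beta_t/(2k)$ for every $i$.

**Theorem 4 (General feedback).** *Under (F1)–(F3), $\mathrm{Reg}_T\le M\sqrt{\Gamma T}$. Moreover, for every $t_0\in\{0,\dots,T\}$,*

$$\mathrm{Reg}_T\le M\bigg(\frac\Gamma\Delta\log_+\frac{\Delta^2T}\Gamma+\sqrt{\frac\Gamma\Delta\,\mathbb E\sum_{t\le t_0}c_t}+\frac{\sqrt\Gamma}\Delta\,\mathbb E\sum_{t>t_0}\frac{c_t}{\sqrt t}\bigg).$$

The choice $t_0=T$ gives the corruption term $O(\sqrt{C\Gamma/\Delta})$. Smaller choices discount late corruption. The algorithm uses none of $T,C,\Delta,t_0$.

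**Corollary 5.** *Theorem 4 applies with $\Gamma\le ed\log_+(K/d)$ to*

- *undirected feedback graphs with all self-loops and independence number $d$;*
- *contextual bandits with $K$ policies and $d$ actions.*

*It applies with $\Gamma\le ed\log_+K$ to linear bandits with $K$ actions spanning $\mathbb R^d$.*

The proofs are in Appendices C and D.

## 5 How the backlogs and the cap absorb corruption

Let $X_i$ be the estimated cumulative gap of arm $i$. We add a backlog $Q_i\in[0,D_{t,i}]$, which grows when the gap falls short and drains when it recovers. Then $X_i+Q_i$ has drift at least $\Delta_i-o_t$, where $o_t=W_t-W_{t-1}$.

The potential has the form

$$\min_{\nu\ge0}\Big\{\rho\nu+\sum_{i\ne i^\star}f_i(X_i+Q_i+\nu)\Big\}.$$

Its negative gradient is a nonnegative vector of total mass at most $\rho$. We view this vector as the distribution of an auxiliary learner on the suboptimal arms. The excess $o_t$ costs that learner at most $\rho o_t$.

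Each $f_i$ has two parts. The part $t/v$ imitates Tsallis-INF. An exponential barrier keeps the argument $v$ above $4D_{t,i}$, so the backlog changes it by only a constant factor.

Near the barrier, the noise costs about $D_{t,i}\log(Kt)/t$ per unit of mass, while the drift earns $\Delta_i$. This balance determines (2).

Finally, when the true learner plays some arms much more than the auxiliary learner does, the cap is tight. A counting argument bounds the cost of these rounds by the drift earned plus $O(H/\rho)$. Choosing $\rho$ of order $\sqrt{H/W_T}$ gives the theorem.

## 6 Discussion

For Tsallis-INF, corruption is harmless up to a threshold of order $t/\log t$ per burst. The square-root price applies only to what exceeds that threshold.

**Limitations.** The constants are far from optimized, so the gain concerns growth rates. Proposition 3 treats the IW version with two arms and a constant gap. It does not exclude larger deductibles for other algorithms. Theorem 4 uses the minimum gap and has no deductible. All gap-dependent results concern expected pseudo-regret and need positive reference gaps.

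**Open problems.** We do not know whether deductibles extend to the adaptive rule (5), or whether the mass cap works on the occupancy polytopes of Markov decision processes.

## AI use statement

This paper, including its proofs, was written by an AI system.

## A Proof of the main theorem

In this appendix, sums over arms exclude $i^\star$, and the subscript $\star$ stands for $i^\star$.

### A.1 Estimates and backlogs

Let $X_{t,i}=\widehat L_{t-1}(i)-\widehat L_{t-1}(i^\star)$. The optimality conditions for $p_t$ give $p_{t,i}=a_t^2/u_{t,i}^2$ with $u_{t,i}=X_{t,i}+u_{t,\star}>0$. The estimates are unbiased, and for every arm, including $i^\star$,

$$\mathbb E_{t-1}\widehat\ell_{t,i}^{\,2}\le\frac1{p_{t,i}},\qquad-\min\Big\{\frac1{2p_{t,i}},\frac{u_{t,i}}4\Big\}\le\widehat\ell_{t,i}\le\frac1{p_{t,i}}.\tag{6}$$

Indeed, given the loss, the second moment is $\ell^2+(1-p)(\ell-b)^2/p\le1/p$. A negative estimate occurs only for RV with $p\ge16/t$, and then $1/(2p)=u/(2a_t\sqrt p)\le u/4$.

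Put $o_t=W_t-W_{t-1}$, with $W_0=0$. Define the backlogs by the recursion of Lindley (1952):

$$Q_{1,i}=0,\qquad Q_{t+1,i}=(Q_{t,i}+\Delta_i-\delta_{t,i}-o_t)^+.$$

Both $o_t$ and $Q_{t+1,i}$ are $\mathcal F_{t-1}$-measurable.

**Lemma 6.** *We have $0\le Q_{t,i}\le D_{t,i}$ and $-3\le Q_{t+1,i}-Q_{t,i}\le2$. Moreover,*

$$\delta_{t,i}+Q_{t+1,i}-Q_{t,i}\ge\Delta_i-o_t.$$

*Proof.* Separating an interval that ends at $t$ in (4) gives

$$W_t=\max\Big\{W_{t-1},\ \max_{i,\,s\le t}\Big(W_{s-1}+\sum_{j=s}^t(\Delta_i-\delta_{j,i})-D_{t,i}\Big)\Big\}.$$

Unrolling the backlog recursion gives

$$Q_{t,i}=\max_{s\le t}\Big\{\sum_{j=s}^{t-1}(\Delta_i-\delta_{j,i})-W_{t-1}+W_{s-1}\Big\}.$$

Therefore $o_t=\max_i(Q_{t,i}+\Delta_i-\delta_{t,i}-D_{t,i})^+$. It follows that $Q_{t+1,i}\le D_{t,i}\le D_{t+1,i}$, and then that $0\le o_t\le c_t\le2$. The remaining claims follow from the recursion. □

### A.2 The potential

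Let $n_t=4\log(2Kt)$ and $\theta_{t,i}=4D_{t,i}$, so that

$$n_t\theta_{t,i}/t=2^{-12}\Delta_i.\tag{7}$$

Let $\rho_t=\min\{10^{-4},\sqrt{H/W_t}\}$, with $H/0=\infty$. This sequence is predictable and nonincreasing. For $v>0$ define

$$f_{t,i}(v)=\frac tv+\frac{\rho_t\theta_{t,i}}{n_t}\,e^{n_t(1-v/\theta_{t,i})},$$

and set $f_{t,i}(v)=\infty$ for $v\le0$. The potential is

$$V_t=\min_{\nu\ge0}\Big\{\rho_t\nu+\sum_if_{t,i}(X_{t,i}+Q_{t,i}+\nu)\Big\}\ge0.$$

The objective is strictly convex and coercive, so it has a unique minimizer $\nu$. Dropping the time index, put

$$v_i=X_i+Q_i+\nu,\qquad y_i=\frac t{v_i^2},\qquad z_i=\rho e^{n(1-v_i/\theta_i)},$$

$$w_i=-f_i'(v_i)=y_i+z_i,\qquad g=\sum_i\Delta_iw_i.$$

Optimality says that $\sum_iw_i\le\rho$, with equality if $\nu>0$. In particular,

$$v_i\ge\theta_i\ge4Q_i,\qquad v_i\ge100\sqrt t.\tag{8}$$

**Lemma 7.** *We have $u_\star\le\nu+2a$. For $i\ne i^\star$, we have $u_i\le1.02v_i$ and $1/p_i\le5v_i^2/t$.*

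*Proof.* The function $s\mapsto a^2/s^2+\sum_ia^2/(X_i+s)^2$ is decreasing where $s$ and all $X_i+s$ are positive. It equals one at $s=u_\star$. By (8), $X_i+\nu\ge3v_i/4$. Since $a^2\le t$, its value at $s=\nu+2a$ is at most $\frac14+\frac{16}9\sum_iy_i<1$. This proves the first claim.

Thus $u_i\le v_i+2a\le1.02v_i$. Finally, $1/p_i=u_i^2/a^2$ and $a^2\ge t/4$. □

### A.3 One-step control

**Lemma 8.** *For every $t\le T$,*

$$\mathbb E_{t-1}V_{t+1}-V_t\le-\frac{g_t}2+24\sum_i\frac1{v_{t,i}}+\rho_to_t+\frac1{t^2},$$

*where $\rho_{T+1}:=\rho_T$.*

*Proof.* **Parameters.** Decreasing $\rho$ cannot increase the potential. Increasing $n$ at fixed $\theta$ cannot increase it either, because every minimizer has $v_i\ge\theta_i$. We may therefore bound $V_{t+1}$ using $\rho=\rho_t$ and $n=n_t$.

For $v>0$, the exponential term increases with $\theta_i$. We may also replace $\theta_{t+1,i}$ by its upper bound $(1+1/t)\theta_i$.

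**A trial value of $\nu$.** Let $\xi=\widehat\ell_\star$ if $p_\star<1/16$, and let $\xi=0$ otherwise. In the first case $u_\star>4a$, so Lemma 7 gives $\nu>u_\star/2$. Then $\sum_iw_i=\rho$, and $\nu+\xi>0$ by (6). In both cases, $\nu+\xi$ is feasible and $\rho\xi=\xi\sum_iw_i$.

With this trial value, the new arguments are $v_i+x_i$, where

$$x_i=\widehat\ell_i-\widehat\ell_\star+\xi+Q_{t+1,i}-Q_{t,i}.$$

By (6) and Lemma 6, $|x_i-\widehat\ell_i|\le19$ and $\mathbb E_{t-1}x_i\le3$. Combining (6), (8) and Lemma 7 gives

$$x_i\ge-\frac{v_i}2,\qquad x_i\ge-\frac{3v_i^2}t,\qquad\mathbb E_{t-1}x_i^2\le\frac{11v_i^2}t.\tag{9}$$

**The linear term.** By Lemma 6,

$$\mathbb E_{t-1}\Big[\rho\xi-\sum_iw_ix_i\Big]=-\sum_iw_i(\delta_{t,i}+Q_{t+1,i}-Q_{t,i})\le-g+\rho o_t.\tag{10}$$

It remains to bound two remainders for each arm. We drop the arm index from $v,x,y,z,\theta$.

**The reciprocal remainder.** By (9),

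$$\frac{t+1}{v+x}-\frac tv+yx=\frac1{v+x}+\frac{tx^2}{v^2(v+x)}\le\frac2v+\frac{2tx^2}{v^3}.$$

Its conditional mean is at most $24/v$.

**The exponential remainder.** This remainder is

$$R=\Big(1+\frac1t\Big)\frac{\rho\theta}n\exp\Big(n-\frac{nt(v+x)}{(t+1)\theta}\Big)-\frac\theta nz+zx.$$

Suppose first that $v>8\theta$. Then $t(v+x)/(t+1)\ge v/4>2\theta$ and $z\le e^{-n}$. Since $\theta\le t$,

$$\mathbb E_{t-1}R\le(2t+3)e^{-n}\le\frac1{Kt^2}.$$

Now suppose that $v\le8\theta$, and put $\eta=n\theta/t=2^{-12}\Delta_i$. Then $\theta\ge12$ by (8), and $nv^2/(\theta t)\le64\eta$. Define

$$Z_0=\frac1t+\frac{nv}{(t+1)\theta},\qquad Z=Z_0-\frac{ntx}{(t+1)\theta}.$$

We have $Z_0\le9n/t=9\eta/\theta\le\eta$ and $(\theta/n)Z_0\le9\eta$. By (9), $Z\le193\eta\le1$, so $e^Z\le1+Z+Z^2$. Using $1+1/t\le e^{1/t}$,

$$R\le\frac\theta nz(e^Z-1)+zx\le z\Big(\frac\theta nZ_0+\frac x{t+1}+\frac{2\theta}nZ_0^2+\frac{2n}\theta x^2\Big).$$

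The four terms in parentheses have conditional means at most $9\eta$, $\eta$, $18\eta$ and $1408\eta$. For the second we used $3/t\le3\eta/\theta\le\eta$. Hence $\mathbb E_{t-1}R\le1436\eta z\le\Delta_iz/2$.

Adding all remainders to (10), and using $\sum_i\Delta_iz_i\le g$, proves the lemma. □

### A.4 From the auxiliary weights to the trajectory

Let $N(\omega)=|\{i\ne i^\star:\Delta_i\le\omega\}|$.

**Lemma 9.** *In every round, with $\omega=16g/\rho$,*

$$\sum_i\sqrt{p_i/t}\le4\sum_i\frac1{v_i}+3\sqrt{N(\omega)/t}.$$

*Proof.* Let $A=\{i\ne i^\star:u_i<v_i/4\}$. Arms outside $A$ satisfy $\sqrt{p_i/t}\le1/u_i\le4/v_i$. Arms in $A$ contribute at most $\sqrt{|A|/t}$ in total. It suffices to prove $|A|\le8N(\omega)$.

This is immediate unless some $i_0\in A$ has $\Delta_{i_0}>\omega$, so assume that one does.

For every $j\ne i^\star$, we have $v_j=u_j+Q_j+(\nu-u_\star)$. For $i\in A$, (8) therefore gives $\nu-u_\star>v_i/2$. Consequently $\nu>0$, $\sum_jw_j=\rho$, and

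$$v_j>v_i/2\qquad(i\in A,\ j\ne i^\star).\tag{11}$$

Let $E=\{j\ne i^\star:\Delta_j\le\omega/4\}$. Markov's inequality gives $\sum_{j\in E}w_j\ge3\rho/4$. For $j\in E$, inequalities (8) and (11) give $v_j>\theta_{i_0}/2\ge2\theta_j$, because $\theta_j$ is proportional to $\Delta_j$. Hence

$$\sum_{j\in E}z_j\le K\rho e^{-n}\le\rho/4.$$

So $\sum_{j\in E}y_j\ge\rho/2$, and some $j\in E$ has $y_j\ge\rho/(2N(\omega))$. By (11), every $i\in A$ has $y_i\ge\rho/(8N(\omega))$. Since $\sum_iy_i\le\rho$, the claim follows. □

We also use the counting inequality of Anonymous (2026, Lemma 11), with a weaker constant: for positive $\omega_1,\dots,\omega_T$,

$$\sum_t\sqrt{N(\omega_t)/t}\le4\sqrt{H\sum_t\omega_t}.\tag{12}$$

To verify it, let $m_l$ count the rounds with $2^{l-1}<\omega_t\le2^l$, for $l\in\mathbb Z$. The left side is at most $2\sum_l\sqrt{N(2^l)m_l}$. Now apply Cauchy–Schwarz, using $\sum_l2^{-l}N(2^l)\le2H$ and $\sum_l2^lm_l\le2\sum_t\omega_t$.

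### A.5 Summation and completion

Write $G=\mathbb E\sum_tg_t$ and $U=\mathbb E\sum_{t,i}1/v_{t,i}$. Both are finite.

The trial value $\nu=1$ gives $V_1\le1+2(K-1)\le3H$. Also $\sum_t\rho_to_t\le2\sqrt{HW_T}$. Summing Lemma 8 yields

$$G/2\le24U+2\,\mathbb E\sqrt{HW_T}+5H.\tag{13}$$

Next, $1/v_i\le\sqrt{w_i/t}$ and $\sum_iw_i\le1$. Maximizing a quadratic in each $\sqrt{w_i}$, or discarding its negative term, bounds $96\sum_i1/v_i-g$ by each of

$$M\sum_i\min\Big\{\frac1{\sqrt t},\frac1{\Delta_it}\Big\}\qquad\text{and}\qquad M\min\Big\{\sqrt{\frac{K-1}t},\frac Ht\Big\}.$$

Split the sums over $t$ at $\Delta_i^{-2}$ and at $H^2/(K-1)$, respectively. This gives $96U\le G+M\Lambda_T$. Since $\Lambda_T\ge H$, (13) now implies

$$G+U\le M\big(\Lambda_T+\mathbb E\sqrt{HW_T}\big).$$

Lemma 9, inequality (12) and $\rho_t\ge\rho_T$ give

$$S_T\le4U+48\,\mathbb E\sqrt{\frac H{\rho_T}\sum_tg_t}\le4U+24G+24\,\mathbb E\frac H{\rho_T}.$$

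Because $H/\rho_T\le10^4H+\sqrt{HW_T}$, the trajectory bound follows.

The standard FTRL inequality $\mathrm{Reg}_T\le M(S_T+1)$ is proved in Appendix C.2. Together with $S_T\le2\sqrt{KT}$, it completes the proof of Theorem 1. □

## B Proof of Proposition 3

Let arm 1 be the reference arm, and write losses as pairs. Put $X_t=\widehat L_{t-1}(2)-\widehat L_{t-1}(1)$. When $X_t\ge0$, we have $p_{t,1}\ge1/2$ and

$$\frac t{(X_t+\sqrt{2t})^2}\le p_{t,2}\le\frac t{X_t^2}.\tag{14}$$

The environment has four phases.

1. For $t\le T/8$, the losses are $(0,\frac12)$.
2. They are then $(\frac12,1)$ until the first $\tau\in[T/8+1,\,3T/8+1]$ with $X_\tau\le J$. If there is no such $\tau$, this phase lasts to the end.
3. For the $2J$ rounds starting at $\tau$, they are $(1,0)$ if $X_t>2$, and $(0,0)$ otherwise.
4. Afterwards they are $(0,\frac12)$.

The process $X_t$ never becomes negative. Shortfalls occur only in phase 3 and are at most $3/2$ per round. This gives the stated properties of $c_t$.

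**Probability of an attack.** The mean of $X_{T/8+1}$ is $T/16$, so $X_{T/8+1}\le T/8$ with probability at least $1/2$.

From such a state, consider the path on which only arm 1 is drawn. On it, $X_t$ drops by at least $1/2$ per round and reaches $[0,J]$ in time. By (14), before that happens,

$$\sum_tp_{t,2}\le T\sum_{j\ge0}(J+j/2)^{-2}\le3T/J.$$

Since $1-p\ge e^{-2p}$ on $[0,\frac12]$, the time $\tau$ exists with probability at least $\frac12e^{-6T/J}$.

**Regret after an attack.** Condition on the history before $\tau$. Let $\psi(p)=2(\sqrt p+\sqrt{1-p}-1)$ and

$$\Phi_t=\max_{p\in[0,1]}\{-pX_t+\sqrt t\,\psi(p)\}.$$

The maximizer is $p_{t,2}$, and $0\le\Phi_t\le\min\{\sqrt t,t/X_t\}$. Substituting $p_{t,2}$ into the definition of $\Phi_{t+1}$ and telescoping gives

$$\mathbb E\sum_{t=\tau}^Tp_{t,2}\delta_{t,2}\ge\mathbb E\sum_{t=\tau}^T(\sqrt{t+1}-\sqrt t)\,\psi(p_{t,2})-\mathbb E\Phi_{T+1}.\tag{15}$$

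In phase 3, each round with $X_t>2$ lowers $X_t$ by one in expectation. The expected number of these rounds is therefore at most $J$. In the other rounds of that phase, (14) gives $p_{t,2}\in[\frac14,\frac12]$, so $\psi(p_{t,2})>2/3$. The first term on the right of (15) is thus at least $J/(3\sqrt T)$.

Phase 4 lasts at least $T/4$ rounds. During it, $X_t$ is nondecreasing with drift $1/2$. Put $x=T^{3/4}$. By (14), a jump from $X_t\le x$ has size at most $16\sqrt T\le x$. Hence the expected number of phase-4 rounds with $X_t\le x$ is at most $4x$, and $\Pr(X_{T+1}\le x)\le16T^{-1/4}$. It follows that $\mathbb E\Phi_{T+1}\le18T^{1/4}$.

The conditional regret in (15) is therefore at least

$$\frac J{3\sqrt T}-18T^{1/4}\ge\frac J{4\sqrt T}.$$

All rounds in phases 1 and 2 have a positive gap and contribute nonnegative regret. Multiplying by the attack probability proves the proposition. □

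## C Proof of Theorem 4

### C.1 Constrained FTRL

Let $\varphi(s)=s^\alpha/\alpha$ and $\Psi(p)=\sum_i\varphi(p_i)-\varphi(1)$. Then $0\le\Psi(p)\le2h(p)\le2(K-1)^{1/k}$. Let $e_\star$ be the vertex of $i^\star$. For $b\in[0,1)$, define

$$\Phi^b(L,\beta)=\max_{q\in\mathcal P_K,\ q_\star\ge b}\{\langle e_\star-q,L\rangle+\beta\Psi(q)\}\ge0.$$

Denote the maximizer by $p^b$, and write $p=p^0$.

If $p_\star\ge b$, then $p^b=p$, and the multiplier $\chi$ of the constraint is zero. Otherwise, the optimality conditions give $p^b_\star=b$ and, for some $\nu>0$,

$$(p_i^b)^{-1/k}=p_i^{-1/k}+\nu\quad(i\ne i^\star),\qquad\chi=\beta(\nu+p_\star^{-1/k}-b^{-1/k}).$$

In both cases, $p_i^b\le p_i$ for $i\ne i^\star$.

At $(L,\beta)=(\widehat L_{t-1},\beta_t)$, define

$$R^b=\Phi^b(L+\widehat\ell_t,\beta)-\Phi^b(L,\beta)-\langle e_\star-p^b,\widehat\ell_t\rangle.$$

Convexity gives $R^b\ge0$.

**Lemma 10.** *If (F2) and (F3) hold in round $t$, then $\mathbb E_{t-1}R^b\le32\sigma_t$ for $b=0$ and for $b\ge8/9$.*

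*Proof.* Put $q=p^b$ and $x=x_t$, and let $B$ be the Bregman divergence of $-\varphi$. Expanding the objective around $q$ gives

$$R^b=\max_{q'\in\mathcal P_K,\ q'_\star\ge b}\Big\{\sum_i\big[(q_i-q_i')x_i-\beta B(q_i',q_i)\big]-\chi(q'_\star-q_\star)\Big\}.$$

The supremum of the $i$th bracket over $q_i'\ge0$ is a function of $x_i$ whose value and derivative vanish at zero. Its second derivative is

$$\frac k\beta\,q_i^{1+1/k}\big(1+q_i^{1/k}x_i/\beta\big)^{-k-1}.$$

If $q_i\le p_i$, then (F3) and $(1-\frac1{2k})^{k+1}\ge\frac14$ bound this supremum by $2kp_i^{1+1/k}x_i^2/\beta$.

The only coordinate not covered is $i^\star$ when $p_\star<b$. There $q'_\star\ge q_\star$, and its bracket together with the $\chi$ term is at most $-(q'_\star-q_\star)(x_\star+\chi)$. We check that this is nonpositive. If $p_\star>1/2$, then $x_\star=0$. If $p_\star\le1/2$, then $b\ge8/9$ and $(1-\frac1{2k})^k\ge\frac9{16}$ give

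$$\chi\ge\beta p_\star^{-1/k}\big(1-(9/16)^{1/k}\big)\ge\frac{\beta p_\star^{-1/k}}{2k}\ge-x_\star.$$

Let $\mathcal J=\{i:p_i\le1/2\}$. We have shown that

$$R^b\le\frac{2k}\beta\sum_{i\in\mathcal J}p_i^{1+1/k}x_i^2.$$

Every $i\in\mathcal J$ has $p_i^\alpha\le h(p)$. For a largest coordinate, this follows from $h(p)\ge(1-p_i)^\alpha$. By Hölder's inequality and (F2),

$$\sum_{i\in\mathcal J}p_i^{1/k}\tau_i\le2d^{1-1/r}\Big(\sum_{i\in\mathcal J}p_i^\alpha\Big)^{1/r}.$$

If no probability exceeds $1/2$, then $p_i\mathbb E_{t-1}x_i^2=\tau_i$ and $\sum_{\mathcal J}p_i^\alpha\le2h(p)$. Otherwise, $p_i\mathbb E_{t-1}x_i^2\le2\tau_i+8p_i$, $\sum_{\mathcal J}p_i^\alpha=h(p)$ and $\sum_{\mathcal J}p_i\le1/2$. In either case,

$$\sum_{i\in\mathcal J}p_i^{1+1/k}\,\mathbb E_{t-1}x_i^2\le8d^{1-1/r}h(p)^{1/r}.$$

Since $k\le2r$, the lemma follows. □

### C.2 Regret

Comparing maximizers shows that, for $\beta'<\beta$,

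$$\Psi(p^b(\beta'))\le\frac{\Phi^b(L,\beta)-\Phi^b(L,\beta')}{\beta-\beta'}\le\Psi(p^b(\beta)).\tag{16}$$

By (5), $(\beta_t-\beta_{t-1})h(p_t)\le\sigma_t$.

Telescope $\Phi^0$ with an arbitrary comparator in place of $i^\star$. The initial value is at most $200\Gamma$. In round $t$, the scale change costs at most $2\sigma_t$, the remainder at most $32\sigma_t$, and exploration at most $22\sigma_t$. With $\Sigma=\mathbb E\sum_t\sigma_t$, this gives

$$\mathrm{Reg}_T\le200\Gamma+56\Sigma.\tag{17}$$

**Tsallis-INF.** The same argument applies to the algorithms of Section 2.3, with $r=1$, $d=K$, $\beta_0=0$ and $\beta_t=a_t$. Here $\sigma_t\le2\sum_{i\ne i^\star}\sqrt{p_{t,i}/t}$, and (F2) follows from (6).

Condition (F3) reads $x_{t,i}\ge-u_{t,i}/4$, and it holds for $t\ge256$. Indeed, if $I_t=i$ and $b_{t,i}=1/2$, then $x_{t,i}\ge-1/(2p_{t,i})\ge-u_{t,i}/4$. In all other cases, $x_{t,i}\ge-2\ge-a_t/4$.

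For $t<256$, all estimates are at least $-8$. Thus $R^0\le\langle p_t,\widehat\ell_t\rangle+8$, which has mean at most $9$. Hence $\mathrm{Reg}_T\le M(S_T+1)$, as used in Appendix A.5.

### C.3 The capped potential

Put $\mu_t=1-p_{t,\star}$.

**Lemma 11.** *For every deterministic nonincreasing sequence $\rho_t\in(0,1/9]$,*

$$\Delta\,\mathbb E\sum_t\min\{\mu_t,\rho_t\}\le400\Gamma+68\Sigma+2\,\mathbb E\sum_t\rho_tc_t.$$

*Proof.* Use the potential

$$V^\rho=\Phi^{1-\rho}+\Phi^0-\Phi^\rho.$$

It is nonnegative, nondecreasing in $\rho$, and initially at most $400\Gamma$.

**Loss update.** For $i\ne i^\star$, the weights $w_i=p_i^{1-\rho}+p_i-p_i^\rho$ are nonnegative. Their sum lies between $\min\{\mu_t,\rho\}$ and $2\rho$. By (F1), Lemma 10 and $R^\rho\ge0$, the expected change is at most

$$-\sum_{i\ne i^\star}w_i\delta_{t,i}+64\sigma_t\le-\Delta\min\{\mu_t,\rho\}+2\rho c_t+64\sigma_t.$$

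**Scale update.** Apply (16) at $L=\widehat L_{t-1}$. The rate of increase of $\Phi^0$ is at most $2h(p_t)$. We claim the same for $\Phi^{1-\rho}-\Phi^\rho$.

If $i^\star$ minimizes $L$, the claim follows from $\Psi(p^{1-\rho})\le\sum_{i\ne i^\star}\varphi(p_{t,i})\le2h(p_t)$ and $\Psi\ge0$.

Otherwise, put $\psi(s)=\varphi(s)+\varphi(1-s)-\varphi(1)$. An arm minimizing $L$ has mass at most $\rho$ under $p^{1-\rho}$, so

$$\Psi(p^{1-\rho}(\beta_t))\le\psi(\rho)+2h(p_t).$$

Also $p_\star^\rho(\beta_{t-1})\in[\rho,1/2]$. Subadditivity of $\varphi$ and monotonicity of $\psi$ on $[0,1/2]$ give $\Psi(p^\rho(\beta_{t-1}))\ge\psi(\rho)$. This proves the claim.

The scale update therefore costs at most $4\sigma_t$. Summing over rounds proves the lemma. □

### C.4 Summation

If $\mu_t\le y$, then $h(p_t)\le(K-1)^{1/k}y^\alpha$. By (5), the $j$th round with $\mu_t\le y$ therefore satisfies

$$\sigma_t\le\sqrt{\Gamma y/j}.\tag{18}$$

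Taking $y=1$ gives $\Sigma\le2\sqrt{\Gamma T}$. With (17) and $\mathrm{Reg}_T\le T$, this proves the adversarial bound.

Now let $\varepsilon=1/136$, fix $\rho\in(0,1/9]$, and choose

$$\rho_t=\min\Big\{\rho,\ \frac{\sqrt{\Gamma/t}}{\varepsilon\Delta}\Big\}.$$

We bound $\sum_t(\sigma_t-\varepsilon\Delta\min\{\mu_t,\rho_t\})$ by grouping the rounds according to the value of the minimum and applying (18).

- Rounds where it equals $\sqrt{\Gamma/t}/(\varepsilon\Delta)$ contribute at most zero.
- If it equals $\rho$ in $n$ rounds, these contribute at most $2\sqrt{\Gamma n}-\varepsilon\Delta\rho n\le\Gamma/(\varepsilon\Delta\rho)$.
- If it equals $\mu_t\in(2^{-l-1},2^{-l}]$ in $n_l$ rounds, these contribute at most
$$2\sqrt{\Gamma2^{-l}n_l}-\varepsilon\Delta2^{-l-1}n_l\le\min\Big\{\frac{2\Gamma}{\varepsilon\Delta},\ 2\sqrt{\Gamma2^{-l}T}\Big\}.$$

The last bounds sum over $l\ge0$ to at most $M(\Gamma/\Delta)\log_+(\Delta^2T/\Gamma)$. Apply Lemma 11 and absorb $68\varepsilon\Sigma=\Sigma/2$ to obtain

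$$\Sigma\le M\Big(\frac\Gamma\Delta\log_+\frac{\Delta^2T}\Gamma+\frac\Gamma{\Delta\rho}+\rho\,\mathbb E\sum_{t\le t_0}c_t+\frac{\sqrt\Gamma}\Delta\,\mathbb E\sum_{t>t_0}\frac{c_t}{\sqrt t}\Big).$$

Optimizing $\rho\in(0,1/9]$ and using (17) proves Theorem 4. □

## D Proof of Corollary 5

In the first two models, take $r=\log_+(K/d)$ and $\gamma_t=0$, so that $\Gamma\le erd$. The estimates below are unbiased and lie in $[0,1/p_{t,i}]$. Thus $x_{t,i}\ge-2$, and (F3) follows from $\beta_t\ge100r$. Only (F2) remains.

**Feedback graphs.** Let $\mathcal N_i$ be the closed neighborhood of $i$, and use

$$\widehat\ell_{t,i}=\frac{\ell_t(i)\mathbf 1\{I_t\in\mathcal N_i\}}{p_t(\mathcal N_i)}.$$

Then $\tau_{t,i}\le p_{t,i}/p_t(\mathcal N_i)\le1$. These ratios sum to at most $d$ (Mannor & Shamir, 2011). To see this, give the arms independent exponential clocks with rates $p_{t,i}$. The $i$th ratio is the probability that $i$ rings first in $\mathcal N_i$, and the arms that do so form an independent set.

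**Contextual bandits.** The context and the action losses $y_t\in[0,1]^d$ are part of the environment's draw. Policy $i$ recommends a distribution $\xi_{t,i}$ on actions and has loss $\ell_t(i)=\langle\xi_{t,i},y_t\rangle$. The played action $A_t$ has law $\bar\xi_t=\sum_ip_{t,i}\xi_{t,i}$.

The estimate of Auer et al. (2002) is $\widehat\ell_{t,i}=\xi_{t,i}(A_t)y_t(A_t)/\bar\xi_t(A_t)$. It satisfies

$$\tau_{t,i}\le\mathbb E_{t-1}\sum_a\frac{p_{t,i}\,\xi_{t,i}(a)^2}{\bar\xi_t(a)}.$$

Each of these bounds is at most one, and their sum over $i$ is at most $d$.

**Linear bandits.** Here $\mathbb E_{t-1}\ell_t(i)=\langle\phi_i,\vartheta_t\rangle$ for known features $\phi_i$ spanning $\mathbb R^d$. By Kiefer & Wolfowitz (1960), some distribution $\pi$ satisfies $\phi_i^\top(\sum_j\pi_j\phi_j\phi_j^\top)^{-1}\phi_i\le d$ for all $i$.

Take $r=\log_+K$ and $\gamma_t=22\sigma_t$. Then $\Gamma\le erd$, $\lambda\ge rd/e$, and $\gamma_t\le0.22\sqrt e<1/2$. With $A=\sum_jP_{t,j}\phi_j\phi_j^\top$, the estimate

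$$\widehat\ell_{t,i}=\phi_i^\top A^{-1}\phi_{I_t}\,\ell_t(I_t)$$

satisfies (F1).

The numbers $P_{t,i}\phi_i^\top A^{-1}\phi_i$ lie in $[0,1]$ and sum to $d$. Since $\mathbb E_{t-1}\widehat\ell_{t,i}^{\,2}\le\phi_i^\top A^{-1}\phi_i$ and $p_t\le2P_t$, (F2) holds.

Finally, $|\widehat\ell_{t,i}|\le d/\gamma_t$. For $p_{t,i}\le1/2$, this gives

$$p_{t,i}^{1/k}|x_{t,i}|\le\frac{2d\,h(p_t)^{1/r}}{\gamma_t}\le\frac{e\beta_t}{11r}\le\frac{\beta_t}{2k}.$$

For $p_{t,i}>1/2$, we have $x_{t,i}=0$. This proves (F3). □

## E Related work

**Corruption measures.** Anonymous (2026) is the closest work. We take from it the conditional-gap formulation, the target $S_T$, the counting inequality (12), and the idea of balancing a potential's sensitivity $\rho$ against a cost $H/\rho$. The deductibles, the backlog correction and the capped potentials are the additions here. Definition (4) is a multi-arm, time-dependent analogue of upward truncated variation (Łochowski, 2011). The minimization over $\nu$ is a standard infimal convolution.

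**Persistent contamination.** Seldin & Slivkins (2014) prove polylogarithmic regret for a different algorithm, EXP3++, when a gap-dependent constant fraction of rounds is contaminated. Zimmert & Seldin (2021) ask whether Tsallis-INF has logarithmic regret in such intermediate regimes. Corollary 2 gives the corruption-free rate when the contamination is smaller by a logarithmic factor, or when it arrives in bounded bursts.

**Trajectory analyses and other feedback.** Zhan et al. (2026) study the estimated-gap process of Tsallis-INF without corruption. Dann et al. (2023) and Ito et al. (2024) cover the models of Corollary 5, with a logarithm in the corruption term. Our rule (5) and the dyadic summation in Appendix C.4 adapt the latter paper. The choice of exponent for graphs follows Eldowa et al. (2023).

For finite linear bandits, Zhao & Tan (2026) already obtain a horizon-independent corruption term, through moment bounds on estimated gaps. Theorem 4 has gap exponent $1/2$, as in their lower bound, in place of their $129/256$. Their stochastic term depends on a finer instance complexity than ours, so the full bounds are not comparable.
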